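\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Sharp Conditions for the Convergence of Gaussian Processes Conditioned on Inexact Pseudo-Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a function is known on a compact set $T_0\subset\R^d$, this knowledge is often passed to a Gaussian process (GP) through finitely many pseudo-observations. Brown, Kiessler and Nicholson, and in greater generality Steinwart, proved that the resulting processes converge weakly to the GP conditioned on all of $T_0$. In these results the pseudo-observations are nested, free of noise, and located exactly on $T_0$. We replace the three hypotheses by conditions that are necessary and sufficient. Suppose that $N$ sites with covariance matrix $K_N$ are randomly displaced by an amount $\eps_N$, and that a nugget $\delta_N$ is used. For every smooth kernel and every design on a thin set, convergence survives exactly when $\eps_N^2\tr(K_N+\delta_NI)^{-1}\to0$. For Mat\'ern kernels of smoothness $\nu$ and quasi-uniform sites on a smooth $m$-dimensional surface, with $\nu+m/2>1$, the exact tolerance is $\eps_N=o(N^{-1/2-\nu/m}+\sqrt{\delta_N/N})$. Larger displacements produce other limits, in which derivatives are also fixed on $T_0$, and we identify them. Finally, Hausdorff convergence of noise-free designs is sufficient for every compact set if and only if $2\nu+d\le3$.
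\end{abstract}

\section{Introduction}\label{sec:intro}

A Gaussian process (GP) surrogate is often built for a function whose values are known in advance on a subset $T_0$ of its domain $T$, such as the boundary. Brown, Kiessler and Nicholson \cite{BKN} construct the GP conditioned on this information by an orthogonal projection in the reproducing kernel Hilbert space (RKHS). They call it the projected kernel Gaussian process (pkGP). Their main result \cite[Theorem 3.6]{BKN} justifies the usual way of approximating it. If the kernel is H\"older continuous and universal, and $t_1,t_2,\ldots$ is a dense sequence in $T_0$, then the GP conditioned on $t_1,\ldots,t_N$ converges weakly in $C(T)$ to the pkGP.

In practice the hypotheses on the design are rarely met. Points on a curved boundary come from a mesh or a root finder, so they lie close to $T_0$ rather than on it. A finer design need not contain a coarser one, and a nugget is added to the covariance matrix. One might expect these imperfections to be harmless as long as they vanish in the limit.

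This expectation is false. Neighboring sites at slightly different distances from a surface form a difference quotient across it. Enough such quotients determine a normal derivative, about which the pkGP is still uncertain. The limiting process then has too small a variance. In this paper we determine when that happens.

\paragraph{Related Work}
Owhadi and Scovel \cite{OS} approximate conditional Gaussian measures on Hilbert space, and LaGatta \cite{LaGatta} studies their continuity in the data for a fixed conditioning set. The most general convergence theorem we know is that of Steinwart \cite{Steinwart}. It already dispenses with H\"older continuity, and it holds for almost every observed path. Its martingale proof needs observations whose $\sigma$-fields increase to the target $\sigma$-field, which excludes sites off $T_0$. Winkle, Steinwart and Haasdonk \cite{WSH} obtain rates for recovering a whole path, again from nested observations. Work on kriging with location error \cite{CK,CP,WYHW} treats the displacements as unknown and averages over them. Here the sites actually used are known, and the question is which process they approximate.

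The phenomenon we find has a counterpart in partial differential equations, the Babu\v{s}ka paradox. For higher order operators on domains with oscillating boundaries, Arrieta and Lamberti \cite{AL} and Ferraresso and Lamberti \cite{FL} prove a trichotomy between stability, a stronger boundary condition, and a ``strange term'' in the sense of \cite{CM}. For planar Mat\'ern fields, Pitt and Robeva \cite{PR} use spectral synthesis to compare the information on a set with the information on its infinitesimal neighborhoods. These works impose the constraint on a continuum. The thresholds below depend on the number of sites and on the nugget.

\paragraph{Contributions}
Our starting point is a criterion for convergence that applies to arbitrary sites and nuggets, and to every GP with continuous paths (Theorem \ref{thm:criterion}). It contains \cite[Theorem 3.6]{BKN} and upgrades its conclusion to every Wasserstein distance. The criterion is an elementary form of Mosco convergence \cite{Mosco}. Our main results are three theorems that make it explicit.
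\begin{enumerate}
\item For smooth kernels and arbitrary designs, one computable number $\tau_N$ governs the effect of random displacements (Theorem \ref{thm:smooth}). It gives a non-asymptotic Wasserstein bound. On thin sets $\tau_N\to0$ is also necessary for convergence. At the critical scale we obtain the pkGP with an additional noisy observation of its gradient.
\item For Mat\'ern kernels, convergence is decided for all compact sets by simply counting sites if and only if $2\nu+d\le3$ (Theorem \ref{thm:count}).
\item For Mat\'ern kernels of every smoothness and every Ahlfors regular set, we find the exact tolerance for displacing quasi-uniform sites. We also identify the successive limits that appear beyond it (Theorem \ref{thm:matern}).
\end{enumerate}

Section \ref{sec:prelim} sets up the notation. Section \ref{sec:general} contains the criterion and the result for smooth kernels, and Section \ref{sec:matern} treats Mat\'ern kernels. Section \ref{sec:examples} works out the thresholds for a boundary and for a diagonal, and Section \ref{sec:final} concludes. The longer proofs are in Appendix \ref{app}.

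\section{Preliminaries}\label{sec:prelim}

\subsection{Setting and Overview}

Let $k$ be a continuous covariance kernel on $D\subset\R^d$, with RKHS $(\cH,\langle\cdot,\cdot\rangle)$ and sections $k_t=k(\cdot,t)$. Let $T_0\subset T\subset D$ be nonempty compact sets, and put $\kappa=\max_{t\in T}k(t,t)$. We make two standing assumptions. First, the centered GP with covariance $k$ has a version that is continuous on $T$. Second, the prior mean $\mu$ and the function $g$ that supplies the pseudo-observations are continuous, and $g-\mu\in\cH$.

The setting of \cite[Theorem 3.6]{BKN} is covered. H\"older continuity of $k$ gives continuous paths, and the hypothesis there on $g|_{T_0}$ and $\mu|_{T_0}$ allows $g$ to be extended from $T_0$ so that $g-\mu\in\cH$.

Let $\cH_0=\{f\in\cH:f|_{T_0}=0\}$, and let $P$ be the orthogonal projection onto $\cH_0$. For a self-adjoint operator $R$ on $\cH$ with $0\le R\le I$, let $\Gamma(R)$ be the Gaussian law with
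\[
\text{mean}\quad g-R(g-\mu)\qquad\text{and covariance}\quad (t,t')\mapsto\langle Rk_t,k_{t'}\rangle .
\]
The prior is $\Gamma(I)$ and the pkGP is $\Gamma(P)$. We write $W_p$ for the $p$-Wasserstein distance on $(C(T),\|\cdot\|_\infty)$. \emph{Unless stated otherwise, convergence of laws means convergence in $W_p$ for every $1\le p<\infty$.} Constants $c,C>0$ do not depend on $N$ and may change from line to line.

\begin{lemma}\label{lem:laws}
Each $\Gamma(R)$ is a Borel measure on $C(T)$, and the moments of $\|\cdot\|_\infty$ under $\Gamma(R)$ are bounded uniformly in $R$. If $R_N\to R$ in the weak operator topology, then $\Gamma(R_N)\to\Gamma(R)$.
\end{lemma}

\begin{proof}
The covariance is dominated by that of the prior. By the Gaussian comparison theorems \cite[Section 3.3]{Bog}, it belongs to a centered Gaussian measure $\gamma_R$ on $C(T)$, and $\gamma_R(F)\ge\gamma_I(F)$ for every closed convex symmetric set $F$. Taking $F$ compact shows that the family $\{\gamma_R\}$ is tight. Taking $F$ to be a ball and using Fernique's theorem bounds the moments.

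If $R_N\to R$ weakly, the covariances converge pointwise. Hence $\gamma_{R_N}\to\gamma_R$ weakly, and in $W_p$ by the moment bounds. The functions $R_N(g-\mu)$ converge pointwise. They are bounded in $\cH$, hence equicontinuous, so they converge uniformly on $T$.
\end{proof}

\subsection{Finite Designs}

A \emph{design} consists of sites $\bx=(x_1,\ldots,x_n)\in T^n$ and a nugget $\delta\ge0$. Regard $\cH$ as a subspace of $\cH\oplus\R^n$, and for $a\in\R^n$ put
\[
\Phi a=\sum_ia_ik_{x_i},\qquad Va=(\Phi a,\sqrt\delta\,a).
\]
Then $\Phi^*f=f(\bx)$ and $V^*V=k(\bx,\bx)+\delta I$. Let $\Pi$ be the orthogonal projection onto the range of $V$. The compression of $I-\Pi$ to $\cH$ is
\[
R=I-\Phi\,(k(\bx,\bx)+\delta I)^{+}\,\Phi^*,
\]
where $+$ denotes the pseudoinverse. Thus $\Gamma(R)$ is the usual kriging law given the data $g(\bx)$ and noise variance $\delta$. Its variance at $t$ is
\begin{equation}\label{eq:var}
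\langle Rk_t,k_t\rangle=\min_a\big\{\|k_t-\Phi a\|^2+\delta|a|^2\big\}.
\end{equation}

We measure how much the design detects of a function $f\in\cH$ by
\begin{equation}\label{eq:energy}
\cE(f)=\|\Pi f\|^2=f(\bx)^\top(k(\bx,\bx)+\delta I)^{+}f(\bx)=\sup_{Va\ne0}\frac{(a^\top f(\bx))^2}{\|\Phi a\|^2+\delta|a|^2}.
\end{equation}
Note that $\cE(f)=\langle(I-R)f,f\rangle\le\|f\|^2$. If $\Pi f=Va$, then $(I-\Pi)f=(Rf,-\sqrt\delta a)$. This vector is annihilated by $V^*$, so $(Rf)(\bx)=\delta a$. Since $\cE(f)=\|f-Rf\|^2+\delta|a|^2$, we get
\begin{equation}\label{eq:resid}
\|f-Rf\|^2\le\cE(f),\qquad |(Rf)(\bx)|^2\le\delta\,\cE(f).
\end{equation}

\section{General Results}\label{sec:general}

Consider any sequence of designs, with nuggets $\delta_N$, operators $R_N$, forms $\cE_N$ and laws $\Gamma_N=\Gamma(R_N)$. No relation between different designs is assumed. We suppress the dependence of the sites on $N$.

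\subsection{A Criterion for Convergence}

The first lemma allows a general subspace, because limits other than the pkGP will occur later.

\begin{lemma}\label{lem:mosco}
Let $\mathcal M$ be a closed subspace of $\cH$. Suppose that $\cE_N(f)\to0$ for $f$ in a dense subset of $\mathcal M$, and that for each $f\in\cH$ every weak subsequential limit of $R_Nf$ lies in $\mathcal M$. Then $R_N$ converges strongly to the orthogonal projection onto $\mathcal M$.
\end{lemma}

\begin{proof}
By \eqref{eq:resid} and density, $R_Nf\to f$ for $f\in\mathcal M$. For $f\perp\mathcal M$, the second hypothesis gives $\|R_Nf\|^2\le\langle R_Nf,f\rangle\to0$.
\end{proof}

\begin{theorem}\label{thm:criterion}
The following are equivalent:
\begin{enumerate}
\item[(a)] $\Gamma_N$ converges weakly to $\Gamma(P)$ in $C(T)$;
\item[(b)] $W_p(\Gamma_N,\Gamma(P))\to0$ for every $p<\infty$;
\item[(c)] $R_N\to P$ strongly;
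\item[(d)] the designs satisfy
\begin{align}
\langle R_Nk_t,k_t\rangle&\to0\quad\text{for every }t\in T_0,\tag{C1}\label{C1}\\
\cE_N(f)&\to0\quad\text{for every }f\in\cH_0.\tag{C2}\label{C2}
\end{align}
\end{enumerate}
\end{theorem}

\begin{proof}
We have $|R_Nf(t)|\le\|f\|\langle R_Nk_t,k_t\rangle^{1/2}$. So (d) implies (c), by Lemma \ref{lem:mosco} with $\mathcal M=\cH_0$. Lemma \ref{lem:laws} shows that (c) implies (b), and (b) implies (a).

Assume (a). Covariances of weakly convergent Gaussian laws converge, so $\langle(R_N-P)k_t,k_{t'}\rangle\to0$ for $t,t'\in T$. The operators $R_N-P$ are self-adjoint and uniformly bounded, and they vanish on $\{k_t:t\in T\}^\perp$. Hence $R_N\to P$ weakly, which gives (d).
\end{proof}

Condition \eqref{C1} says that the designs eventually learn everything on $T_0$. Condition \eqref{C2} says that they learn nothing else. To relate them to the geometry of the sites, define
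\[
\rho_N(F)=\#\{i:x_i\in F\}/\delta_N,
\]
with $0/0=0$ and $n/0=\infty$ for $n>0$. Consider the counting conditions
\begin{align}
\rho_N(B(t,r))&\to\infty\quad\text{for all }t\in T_0,\ r>0,\tag{D1}\label{D1}\\
\rho_N(F)&\to0\quad\text{for all compact }F\text{ disjoint from }T_0.\tag{D2}\label{D2}
\end{align}
When $\delta_N=0$, together they say that the set of sites tends to $T_0$ in the Hausdorff metric. Equal weights on the sites in $B(t,r)$ bound \eqref{eq:var} by
\[
\sup_{x\in B(t,r)\cap T}\|k_t-k_x\|^2+1/\rho_N(B(t,r)).
\]
Hence \eqref{D1} always implies \eqref{C1}.

\paragraph{Remarks}
If all sites lie on $T_0$, then \eqref{C2} holds trivially, so \eqref{D1} suffices for convergence. This contains \cite[Theorem 3.6]{BKN}. The criterion does not involve $g$, and when it fails, the covariances already fail to converge. No other choice of data at the sites can repair such a failure.

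The criterion also covers data drawn from the prior and observed with noise variance $\delta_N$. In that case the conditional means given the design and given $T_0$ differ by a process with law $\gamma_{S_N}$. Here $S_N$ is the compression of $(\Pi_N-Q)^2$ to $\cH$, and $Q$ projects onto $\cH\ominus\cH_0$. Under (d),
\[
\|(\Pi_N-Q)f\|\le\cE_N(Pf)^{1/2}+\langle R_NQf,Qf\rangle^{1/2}\to0 .
\]
By Lemma \ref{lem:laws}, the $W_p$ distance between the two conditional laws then tends to zero in $L^p$.

\subsection{Displaced Sites and Smooth Kernels}\label{sec:smooth}

In this subsection $T_0$ lies in the interior of $T$. For a boundary condition, one takes $T$ slightly larger than the domain of interest. We assume that $t\mapsto k_t\in\cH$ is twice continuously differentiable near $T_0$. This holds for the squared exponential and rational quadratic kernels, and for Mat\'ern kernels with $\nu>2$. Call $T_0$ \emph{thin} if for each $t\in T_0$ there is $f\in\cH_0$ with $\nabla f(t)\ne0$.

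The $N$th \emph{nominal} design has arbitrary sites $\bt\in T_0^N$ and nugget $\delta_N$. We require only that
\[
A=A_N=(k(\bt,\bt)+\delta_NI)^{-1}
\]
exists, and we mark the objects of this design with a superscript $0$. The design actually used has the same nugget and the sites
\[
x_i=t_i+\eps_N\xi_i,\qquad\eps_N\to0.
\]
The $\xi_i$ are independent copies of a fixed bounded random vector with mean zero and identity covariance. We take $\eps=\eps_N\le1$ small enough that all displacements stay within a fixed compact neighborhood of $T_0$ in $T$ on which $k_t$ is $C^2$. The law $\Gamma_N$ is now random. Define
\[
\tau_N=\eps_N^2\tr A_N,
\]
and let $\lambda_N$ be the measure that places mass $\eps_N^2A_{ii}$ at each $t_i$. Its total mass is $\tau_N$.

The map $U=V^0A^{1/2}$ is an isometry with $UU^*=\Pi^0$. Moreover $VA^{1/2}=U+B$, where
\[
Ba=\sum_i(A^{1/2}a)_i\,e_i\in\cH,\qquad e_i=k_{x_i}-k_{t_i}.
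\]
Write $B=\bar B+\tilde B$ with $\bar B=\E B$, and put $\tilde e_i=e_i-\E e_i$.

\begin{lemma}\label{lem:perturb}
With $\|\cdot\|_\HS$ the Hilbert--Schmidt norm,
\[
W_2(\Gamma_N,\Gamma_N^0)^2\le2\kappa(1+\|g-\mu\|^2)\|B\|_\HS^2 .
\]
Moreover, $\|\bar B\|_\HS^2\le C\tau_N\eps^2(1+\|A\|)$ and $\E\|B\|_\HS^2\le C\tau_N(1+\tau_N)$.
\end{lemma}

\begin{proof}
The rank of $\Pi$ is at most $N$, the rank of $\Pi^0$ equals $N$, and $(I-\Pi)(U+B)=0$. Therefore
\[
\|\Pi-\Pi^0\|_\HS^2\le2\tr\big((I-\Pi)\Pi^0\big)=2\|(I-\Pi)U\|_\HS^2\le2\|B\|_\HS^2 .
\]
Fix the sites, and let $Z$ be an isonormal Gaussian process on $\cH\oplus\R^N$. Couple the two laws by taking $Z((I-\Pi)k_t)$ and $Z((I-\Pi^0)k_t)$ as their centered parts. The two processes then differ by
\[
t\mapsto\big\langle k_t,\ \zeta+(\Pi-\Pi^0)(g-\mu)\big\rangle,
\]
where $\zeta$ is a centered Gaussian vector with covariance $(\Pi-\Pi^0)^2$. Its second moment is $\|\Pi-\Pi^0\|_\HS^2$, so the first claim follows from the Cauchy--Schwarz inequality.

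Taylor's theorem gives, uniformly in $i$,
\begin{equation}\label{eq:taylor}
\|\E e_i\|\le C\eps^2,\qquad\tilde e_i=\eps\sum_{q=1}^d\xi_{iq}\,\partial_qk_{t_i}+O(\eps^2).
\end{equation}
By independence, $\E\|\tilde B\|_\HS^2=\sum_iA_{ii}\E\|\tilde e_i\|^2\le C\tau_N$. Next, $\|\bar B\|_\HS^2\le CN\eps^4\|A\|$. Since $A_{ii}\ge1/(\kappa+\delta_N)$, we have $N\eps^2\le(\kappa+\delta_N)\tau_N$. Together with $\delta_N\|A\|\le1$, this gives the bound on $\bar B$. The last claim follows because $\eps^2\|A\|\le\tau_N$.
\end{proof}

For a finite measure $\lambda$ on $T_0$, define
\[
\Lambda=\int\sum_{q=1}^d\partial_qk_t\otimes\partial_qk_t\,d\lambda(t),\qquad R_\lambda=(I+P\Lambda P)^{-1}P .
\]
The operator $\Lambda$ is trace class, and $\langle\Lambda f,f\rangle=\int|\nabla f|^2d\lambda$.

\begin{theorem}\label{thm:smooth}
Under the assumptions of this subsection, the following hold.
\begin{enumerate}
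\item[(a)] $\E\,W_2(\Gamma_N,\Gamma_N^0)^2\le C\tau_N$, with $C$ independent of the design and of $\eps_N$.
\item[(b)] If $T_0$ is thin, then $\Gamma_N\to\Gamma(P)$ in probability if and only if $\Gamma_N^0\to\Gamma(P)$ and $\tau_N\to0$.
\item[(c)] Suppose that $\Gamma_N^0\to\Gamma(P)$, that $\lambda_N$ converges weakly to a finite measure $\lambda$, and that $\eps_N^2\|A_N\|\to0$. Then $\Gamma_N\to\Gamma(R_\lambda)$ in probability.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from Lemma \ref{lem:perturb} if $\tau_N\le1$, and from the moment bound in Lemma \ref{lem:laws} otherwise. Part (c) is proved in Appendix \ref{app:critical}. In view of (a) and Theorem \ref{thm:criterion}, part (b) reduces to showing that convergence of $\Gamma_N$ forces $\tau_N\to0$.

Suppose that $\Gamma_N\to\Gamma(P)$ in probability, but that $\tau_N>\eta>0$ along a subsequence, to which we pass. Fix $f\in\cH_0$. Theorem \ref{thm:criterion}, applied along almost surely convergent subsequences, gives $\cE_N(f)\to0$ in probability.

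Choose a larger nugget $\delta_N'>\delta_N$ so that $\eps^2\tr A'=\eta$, where primes refer to the new nugget. For every $a$,
\[
\|Va\|\le\|V'a\|\le(1+\|B'\|)\,|(A')^{-1/2}a| .
\]
Hence \eqref{eq:energy} gives
\[
f(\bx)^\top A'f(\bx)\le(1+\|B'\|)^2\cE_N(f).
\]
By Lemma \ref{lem:perturb}, $\|B'\|$ is bounded in probability. So the left side tends to zero in probability.

Let $\bx^*$ be an independent copy of $\bx$, and put $y=f(\bx)-f(\bx^*)$. Then $y^\top A'y\to0$ in probability as well. The $y_i$ are independent, centered and bounded by $C\eps$, so
\[
\E(y^\top A'y)^2\le C\eps^4\big((\tr A')^2+2\|A'\|_\HS^2\big)\le C\eta^2 .
\]
By uniform integrability,
\[
\E\,y^\top A'y=2\eps^2\sum_iA'_{ii}\big(|\nabla f(t_i)|^2+O(\eps)\big)\to0 .
\]
Since $T_0$ is thin and compact, there are $f_1,\ldots,f_r\in\cH_0$ with $\sum_l|\nabla f_l|^2\ge1$ on $T_0$. Summing the last display over these functions gives $\eta=0$, a contradiction.
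\end{proof}

\paragraph{Remarks}
The number $1/A_{ii}$ is the leave-one-out predictive variance at $t_i$, so $\tau_N$ is a by-product of cross-validation. The limit in (c) corresponds to the quadratic form $\|f\|^2+\int|\nabla f|^2d\lambda$ on $\cH_0$. It is the pkGP updated as if $\nabla(X-g)$ had been observed to be zero, in white noise of precision $\lambda$. Some hypothesis such as thinness is needed in (b), because Theorem \ref{thm:matern}(a) exhibits sets that tolerate all small displacements.

\section{Mat\'ern Kernels}\label{sec:matern}

In this section $D=\R^d$, and $\cH$ is the Sobolev space $H^s(\R^d)$ with an equivalent norm, where $s=\nu+d/2$ and $\nu>0$. The main example is the Mat\'ern kernel of smoothness $\nu$, but stationarity is not used. Such kernels are H\"older continuous, so the paths are continuous. The set $T_0$ may now meet the boundary of $T$.

Let $C_a$ be the Bessel capacity of $H^a(\R^d)$. Functions in $H^a$ are taken quasicontinuous, and ``$C_a$-q.e.''\ means outside a set of zero capacity. We use three results from potential theory.
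\begin{enumerate}
\item[(P1)] Netrusov's theorem \cite[Theorem 10.1.1]{AH}: a function $f\in H^s$ lies in the closure of $C_c^\infty(\R^d\setminus T_0)$ if and only if $D^\alpha f=0$ holds $C_{s-|\alpha|}$-q.e.\ on $T_0$ for all $|\alpha|<s$.
\item[(P2)] If $0<2a<d$, sets of finite $(d-2a)$-dimensional Hausdorff measure have zero $C_a$-capacity. Points have zero capacity whenever $0<2a\le d$ \cite[Theorem 5.1.9]{AH}.
\item[(P3)] If $0<2a\le d$, $u\in H^a$ and $1\le q<2d/(d-2a)$, then $C_a$-q.e.\ point is an $L^q$ Lebesgue point of $u$ \cite[Theorem 6.2.1]{AH}.
\end{enumerate}

\subsection{Arbitrary Compact Sets}

We first ask when the counting conditions decide convergence. The analytic input is the following synthesis statement. It belongs to the circle of ideas in \cite{PR}, and we do not claim it as new.

\begin{lemma}\label{lem:synthesis}
If $d/2<s\le3/2$, then $C_c^\infty(\R^d\setminus T_0)$ is dense in $\cH_0$ for every compact set $T_0$.
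\end{lemma}

\begin{proof}
A proof is given in Appendix \ref{app:synthesis}.
\end{proof}

\begin{theorem}\label{thm:count}
Conditions \eqref{D1} and \eqref{D2} are necessary for $\Gamma_N\to\Gamma(P)$. If $2\nu+d\le3$, they are also sufficient, for every compact $T_0$. If $2\nu+d>3$ and $T$ has an interior point, there are a compact set $T_0\subset T$ and designs with $\delta_N=0$ that satisfy both conditions, but for which $\Gamma_N\not\to\Gamma(P)$.
\end{theorem}

\begin{proof}
We verify or refute \eqref{C1} and \eqref{C2}.

\emph{Necessity.} Let $t\in T_0$, and take $f\in C_c^\infty(B(t,r))$ with $|f|\le f(t)=1$. For every $a$ we have $1=\langle f,k_t-\Phi a\rangle+a^\top f(\bx)$. Whenever $\rho_N(B(t,r))$ is finite, the Cauchy--Schwarz inequality and \eqref{eq:var} give
\[
1\le\big(\|f\|^2+\rho_N(B(t,r))\big)\langle R_Nk_t,k_t\rangle .
\]
So \eqref{C1} implies \eqref{D1}. Next let $F$ be compact and disjoint from $T_0$, and take $f\in\cH_0$ equal to $1$ on $F$. If $F$ contains sites, equal weights on them in \eqref{eq:energy} give $\cE_N(f)\ge(\kappa+1/\rho_N(F))^{-1}$. So \eqref{C2} implies \eqref{D2}.

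\emph{Sufficiency.} We know that \eqref{D1} implies \eqref{C1}. For $f\in C_c^\infty(\R^d\setminus T_0)$, condition \eqref{D2} gives $\cE_N(f)\le\|f\|_\infty^2\rho_N(\operatorname{supp}f)\to0$. The seminorms $\cE_N^{1/2}$ are bounded by $\|\cdot\|$. Hence Lemma \ref{lem:synthesis} gives \eqref{C2} when $s\le3/2$, that is, when $2\nu+d\le3$.

\emph{Failure for $s>3/2$.} Let $T_0$ be a flat closed $(d-1)$-dimensional disk in the interior of $T$, with unit normal $v$ and normalized surface measure $\sigma$. For $d=1$ this is a point. Put
\[
L_Nf=N\int\big(f(t+v/N)-f(t)\big)\,d\sigma(t).
\]
Since $s-1>1/2$, the trace theorem applied to $v\cdot\nabla f$ shows that $\sup_N\|L_N\|<\infty$. By continuity of $t\mapsto k_t$, we may replace $\sigma$ by a finitely supported probability measure on $T_0$, with $1/N$-dense support, while changing $L_N$ by at most $1$ in norm. Take as sites its support and the translate of that support by $v/N$. For large $N$ these lie in $T$, and \eqref{D1} and \eqref{D2} hold. The new functional has the form $f\mapsto a^\top f(\bx)$ with $\|\Phi a\|\le C$. Let $f\in\cH_0$ agree near $T_0$ with the signed distance to the hyperplane of the disk. Then $a^\top f(\bx)=1$ for large $N$, so $\cE_N(f)\ge C^{-2}$.
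\end{proof}

\subsection{Regular Sets and Exact Thresholds}\label{sec:regular}

Assume now that $T_0$ is Ahlfors regular of dimension $m\in(0,d]$. That is, it is the support of a measure $\sigma$ with $cr^m\le\sigma(B(t,r))\le Cr^m$ for $t\in T_0$ and $0<r\le1$. Examples are Lipschitz boundaries, segments, faces of a cube and many self-similar fractals.

Put $h=N^{-1/m}$. Let the nominal sites $t_1,\ldots,t_N\in T_0$ be quasi-uniform: their mutual distances are at least $c_0h$, and each point of $T_0$ is within $C_0h$ of one of them. The sites used are
\[
x_i=t_i+\eps_N\xi_i\in T,\qquad|\xi_i|\le1,\qquad0<\eps_N\to0 .
\]
The $\xi_i$ may be arbitrary. We call them \emph{diffuse} if, for each $N$, they are independent and have Lebesgue densities bounded by a constant independent of $i$ and $N$. Define
\[
\beta=\nu+\frac m2,\qquad\omega_N=h^\beta+\sqrt{\delta_N/N}=N^{-1/2-\nu/m}+\sqrt{\delta_N/N},
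\]
and let $J$ be the largest integer strictly smaller than $\beta$. Derivatives of order at most $J$ of functions in $\cH$ have traces in $L^2(\sigma)$; see Appendix \ref{app:band}. We thus have closed subspaces $\cH_0\supset\cH_1\supset\cdots\supset\cH_J$, where
\[
\cH_j=\{f\in\cH:D^\alpha f=0\ \ \sigma\text{-a.e.\ for all }|\alpha|\le j\}.
\]
Let $P_j$ be the orthogonal projection onto $\cH_j$. Then $\Gamma(P_j)$ is the law of the prior process $X$ conditioned on the vanishing on $T_0$ of $X-g$ and of its (generalized) derivatives up to order $j$. In particular $P_0=P$.

Write $[z_i]=(N^{-1}\sum_iz_i^2)^{1/2}$ for the root mean square of $z_1,\ldots,z_N$. The next two lemmas show that the visibility of derivatives of order $j$ is governed by the ratio $\eps_N^j/\omega_N$.

\begin{lemma}\label{lem:upper}
Let $0\le j\le J$. Suppose that $j=J$ or that $\eps_N^{j+1}=o(\omega_N)$. Then, for arbitrary displacements, $\cE_N(f)\to0$ for every $f\in\cH_j$.
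\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:upper}.
\end{proof}

\begin{lemma}\label{lem:lower}
For diffuse displacements there is an event of probability one on which the following holds, for every $0\le j\le J$ and along every subsequence. Let $f_N\to f$ weakly in $\cH$, with $[f_N(x_i)]=o(\eps_N^j)$. Assume that either
\begin{enumerate}
\item[(i)] $h^\beta=o(\eps_N^j)$, or
\item[(ii)] $h^\beta=O(\eps_N^j)$ and $f_N\to f$ in norm.
\end{enumerate}
Then $f\in\cH_j$.
\end{lemma}

\begin{proof}
This is proved in Appendix \ref{app:lower}.
\end{proof}

A fixed ball centered on $T_0$ eventually contains a positive proportion of the sites. So \eqref{D1} is here equivalent to $\delta_N=o(N)$. By Theorem \ref{thm:count}, this is necessary for convergence to the pkGP.

\begin{theorem}\label{thm:matern}
Suppose that $\delta_N=o(N)$.
\begin{enumerate}
\item[(a)] If $\cH_J=\cH_0$, then $\Gamma_N\to\Gamma(P)$ for arbitrary displacements.
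\item[(b)] Otherwise, let $j_*$ be the least index with $\cH_{j_*}\ne\cH_0$. If
\begin{equation}\label{eq:threshold}
\eps_N^{j_*}=o(\omega_N),
\end{equation}
then $\Gamma_N\to\Gamma(P)$ for arbitrary displacements. If \eqref{eq:threshold} fails and the displacements are diffuse, then almost surely $\Gamma_N$ does not converge to $\Gamma(P)$, even weakly.
\item[(c)] Let the displacements be diffuse, and let $0\le j\le J$. Suppose that $\omega_N=o(\eps_N^j)$, and that either $j=J$ or $\eps_N^{j+1}=o(\omega_N)$. Then $\Gamma_N\to\Gamma(P_j)$ almost surely.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition \eqref{C1} follows from \eqref{D1}. Lemma \ref{lem:upper} gives \eqref{C2}, with $j=J$ in case (a) and with $j=j_*-1$ under \eqref{eq:threshold}. By Theorem \ref{thm:criterion}, this proves (a) and the first half of (b).

For the rest, work on the event of Lemma \ref{lem:lower}. By \eqref{eq:resid}, for every $f\in\cH$,
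\begin{equation}\label{eq:small}
[R_Nf(x_i)]\le\omega_N\,\cE_N(f)^{1/2}.
\end{equation}
If \eqref{eq:threshold} fails, then $h^\beta\le\omega_N=O(\eps_N^{j_*})$ along a subsequence. Suppose that $\Gamma_N\to\Gamma(P)$ weakly, and take $f\in\cH_0\setminus\cH_{j_*}$. By Theorem \ref{thm:criterion}, $R_Nf\to f$ in norm and $\cE_N(f)\to0$. Now \eqref{eq:small} and case (ii) of Lemma \ref{lem:lower} give $f\in\cH_{j_*}$, a contradiction.

In case (c), \eqref{eq:small} and case (i) of Lemma \ref{lem:lower} show that every weak subsequential limit of $R_Nf$ lies in $\cH_j$. Lemmas \ref{lem:upper} and \ref{lem:mosco} then give $R_N\to P_j$ strongly, and Lemma \ref{lem:laws} finishes the proof.
\end{proof}

\paragraph{Remarks}
Case (a) occurs whenever $\beta\le1$, and also when $T_0$ is a solid ball. Suppose instead that $\beta>1$ and that, near one of its points, $T_0$ is contained in a $C^\infty$ hypersurface. A localized defining function of the hypersurface lies in $\cH_0\setminus\cH_1$. So $j_*=1$, and the exact tolerance is $\eps_N=o(\omega_N)$.

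Different subspaces $\cH_j$ give different limits in (c). Indeed, each $R_N$ fixes the functions that vanish on $T$. The same holds for the strong limit $P_j$, which is therefore determined by the covariance of $\Gamma(P_j)$ on $T$.

\section{Examples}\label{sec:examples}

We evaluate the thresholds for the two geometries used in the experiments of \cite{BKN}.

\subsection{Boundary Conditions}

Let $T=[0,1]^2$ and $T_0=\partial T$, with a Mat\'ern kernel and $N$ evenly spaced nominal sites. Draw the $x_i$ independently and uniformly from $T\cap B(t_i,\eps_N)$. These displacements are diffuse. The spaces $\cH_j$ are distinct, as one sees from cutoffs of powers of the polynomial $z_1z_2(1-z_1)(1-z_2)$. With no nugget, Theorem \ref{thm:matern} gives the following almost sure limits.
\begin{center}
\begin{tabular}{c|ccc}
$\nu$ & pkGP & $\Gamma(P_1)$ & $\Gamma(P_2)$\\ \hline
$1/2$ & always & & \\
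$3/2$ & $\eps_N\ll N^{-2}$ & $N^{-2}\ll\eps_N$ & \\
$5/2$ & $\eps_N\ll N^{-3}$ & $N^{-3}\ll\eps_N\ll N^{-3/2}$ & $N^{-3/2}\ll\eps_N$
\end{tabular}
\end{center}
For $\nu=3/2$, the value used in \cite{BKN}, displacements far smaller than the spacing of the sites thus add a Neumann condition to the intended Dirichlet condition. In every row, a nugget with $N\eps_N^2\ll\delta_N\ll N$ restores the pkGP.

\subsection{Diagonal Conditions}

Let $k(x,y)=\exp(-|x-y|^2)$ on $\R^2$, and let $T_0=\{(z,z):|z|\le1\}$ lie in the interior of $T$. The function $(y_1-y_2)e^{-|y|^2}$ belongs to $\cH_0$, so $T_0$ is thin.

First take $\delta_N=0$ and any distinct sites $t_i=(z_i,z_i)$. Choose a unit vector $a$ with $\sum_ia_ie^{-2z_i^2}z_i^n=0$ for $0\le n\le N-2$. Then
\[
a^\top k(\bt,\bt)a=\sum_{n\ge N-1}\frac{4^n}{n!}\Big(\sum_ia_ie^{-2z_i^2}z_i^n\Big)^2\le\sum_ie^{-4z_i^2}\sum_{n\ge N-1}\frac{(4z_i^2)^n}{n!}\le\frac{N4^{N-1}}{(N-1)!}.
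\]
Thus $\tau_N\ge\eps_N^2(N-1)!/(N4^{N-1})$. By Theorem \ref{thm:smooth}(b), random displacements of size $e^{-cN}$ destroy convergence to the pkGP, for every $c>0$ and every choice of nominal sites.

Now fix a nugget $\delta>0$, and suppose that the empirical measure of the nominal sites converges to a measure $\pi$ with support $T_0$. Then \eqref{D1} holds, and $N/(1+\delta)\le\tr A\le N/\delta$. So the exact tolerance becomes $\eps_N=o(N^{-1/2})$.

If $N\eps_N^2\to b\in(0,\infty)$, then Theorem \ref{thm:smooth}(c) applies with $\lambda=(b/\delta)\pi$. To check this, fix $\eta>0$. The compact set $\{k_t:t\in T_0\}$ lies within distance $\eta$ of a subspace of some finite dimension $r$. Hence the nonnegative numbers $1-\delta A_{ii}$ have sum $\tr(k(\bt,\bt)A)\le r+N\eta^2/\delta$. This sum is therefore $o(N)$, which gives $\lambda_N\to\lambda$. Also $\eps_N^2\|A\|\le\eps_N^2/\delta\to0$.

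\section{Conclusions and Future Directions}\label{sec:final}

Pseudo-observations approximate the pkGP exactly when they learn the values on $T_0$ and nothing more. The second requirement sets a precise limit on how far the sites may stray from $T_0$, and a nugget relaxes that limit. Some questions remain open. We have identified a limit at the critical scale only under the hypotheses of Theorem \ref{thm:smooth}(c), which exclude rough Mat\'ern kernels and the higher thresholds $\eps_N^j\asymp\omega_N$ with $j\ge2$. For $2\nu+d>3$, it would also be useful to have a purely geometric form of \eqref{C2} for deterministic designs with clusters.

\appendix
\section{Additional Proofs}\label{app}

\subsection{Theorem \ref{thm:smooth}(c)}\label{app:critical}

\begin{proof}
We first show that, in probability,
\begin{equation}\label{eq:lln}
\|BB^*-\Lambda\|\to0,\qquad BU^*f\to0\quad\text{for each }f\in\cH .
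\end{equation}
The sequence $\tau_N$ is bounded. By Lemma \ref{lem:perturb}, $\|\bar B\|_\HS\to0$ and $\|B\|$ is bounded in probability. So it suffices to prove \eqref{eq:lln} for $\tilde B$.

We have $\tilde B\tilde B^*=\sum_{i,l}A_{il}\,\tilde e_i\otimes\tilde e_l$. By \eqref{eq:taylor}, its mean is
\[
\int\sum_q\partial_qk_t\otimes\partial_qk_t\,d\lambda_N(t)+O(\eps\tau_N).
\]
This tends to $\Lambda$ in Hilbert--Schmidt norm, since the integrand is continuous in that norm on the compact set $T_0$. Terms of the double sum that belong to different sets $\{i,l\}$ are uncorrelated. Hence
\[
\E\|\tilde B\tilde B^*-\E\tilde B\tilde B^*\|_\HS^2\le C\eps^4\tr A^2\le C\tau_N\eps^2\|A\|\to0 .
\]
Similarly, $\E\|\tilde BU^*f\|^2\le C\eps^2|A^{1/2}U^*f|^2\le C\eps^2\|A\|\|f\|^2\to0$. This proves \eqref{eq:lln}.

Since $\cH$ is separable, every subsequence has a further subsequence along which \eqref{eq:lln} holds almost surely, for all $f$ at once. By Lemma \ref{lem:laws}, it is enough to show that $R_N\to R_\lambda$ weakly whenever \eqref{eq:lln} holds.

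Put $G=U^*B$. Since $\Lambda^{1/2}$ is compact and $\|B\|$ is bounded,
\[
\|BG\|^2\le\|BU^*\Lambda^{1/2}\|^2+\|B\|^2\|BB^*-\Lambda\|\to0 .
\]
So $\|G^2\|\to0$. For large $N$, the matrix $U^*(U+B)=I+G$ then has the uniformly bounded inverse $(I-G)(I-G^2)^{-1}$. It follows that $\|(U+B)a\|\ge c|a|$. Since $\Pi$ projects onto the range of $U+B$,
\begin{equation}\label{eq:below}
\|\Pi z\|\le C\,|(U+B)^*z|\qquad\text{for all }z\in\cH\oplus\R^N .
\end{equation}

Fix $f\in\cH$, and put
\[
v=R_\lambda f,\qquad w=f-v-\Lambda v,\qquad z=v-UB^*v .
\]
Then $v\in\cH_0$ and $Pw=0$. As $U^*v=A^{1/2}v(\bt)=0$, we have $(U+B)^*z=-(BG)^*v\to0$. Hence $\Pi z\to0$ by \eqref{eq:below}. On the other hand,
\[
f-z-(U+B)(B^*v+U^*w)=(I-\Pi^0)w+(\Lambda-BB^*)v-BU^*w .
\]
The last two terms tend to zero by \eqref{eq:lln}. So does the first, since $\|(I-\Pi^0)w\|^2=\langle R_N^0w,w\rangle\to0$ by Theorem \ref{thm:criterion}. Therefore $(I-\Pi)f-z\to0$. For $f'\in\cH$ we conclude that
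\[
\langle R_Nf,f'\rangle=\langle v,f'\rangle-\langle v,BU^*f'\rangle+o(1)\to\langle R_\lambda f,f'\rangle.\qedhere
\]
\end{proof}

\subsection{Lemma \ref{lem:synthesis}}\label{app:synthesis}

\begin{proof}
Let $f\in\cH_0$. If $s\le1$, then (P1) applies at once. Otherwise $a=s-1\in(0,1/2]$ and $d\le2$, and by (P1) we must show that $\nabla f=0$ holds $C_a$-q.e.\ on $T_0$.

Choose $q$ with $d<q<2d/(d-2a)$. By (P3), $C_a$-q.e.\ point $x$ is an $L^q$ Lebesgue point of $\nabla f$. At such a point, Morrey's inequality gives
\[
f(y)=f(x)+\nabla f(x)\cdot(y-x)+o(|y-x|).
\]
Let $F$ be the set of such points $x\in T_0$ at which $\nabla f(x)\ne0$, and put $n(x)=\nabla f(x)/|\nabla f(x)|$. For each $x\in F$ there is an integer $l\ge1$ such that $|n(x)\cdot(y-x)|\le|y-x|/4$ for all $y\in T_0\cap B(x,1/l)$.

Sort the points of $F$ by $l$ and by a unit vector $v$, taken from a finite net, with $|n(x)-v|\le1/4$. Cut each class into countably many pieces of diameter less than $1/l$. Any two points of one piece satisfy $|v\cdot(y-x)|\le|y-x|/2$. If $d=1$, a piece therefore has at most one point. If $d=2$, it lies in a Lipschitz graph of finite length, and $d-2a\ge1$. In both cases it has zero capacity by (P2). Hence $C_a(F)=0$.
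\end{proof}

\subsection{Estimates for Band-Limited Functions}\label{app:band}

We collect the estimates needed for Subsection \ref{sec:regular}. Write $f\in\cH$ as $\sum_{l\ge0}f_l$, where $f_0$ is the part with frequencies of modulus at most $1$ and, for $l\ge1$, $f_l$ is the part with frequencies of modulus in $(2^{l-1},2^l]$. The series converges uniformly. Put $a_l=a_l(f)=2^{ls}\|f_l\|_{L^2}$, so that $\sum_la_l^2\le C\|f\|^2$.

If a measure $\pi$ gives mass at most $b$ to every ball of radius $2^{-l}$, then
\begin{equation}\label{eq:PP}
\|D^\alpha f_l\|_{L^2(\pi)}\le C\,b^{1/2}\,2^{l(|\alpha|-\nu)}a_l .
\end{equation}
This is the Plancherel--P\'olya inequality. To verify it, write $f_l=f_l*\phi_l$, where $\phi_l=2^{ld}\phi(2^l\cdot)$ and $\phi$ is a Schwartz function whose Fourier transform equals $1$ on the unit ball. By the Cauchy--Schwarz inequality, $|D^\alpha f_l|^2\le C2^{l|\alpha|}\,|f_l|^2*|D^\alpha\phi_l|$. Now integrate, using $\int|D^\alpha\phi_l(x-y)|\,d\pi(x)\le Cb\,2^{l(d+|\alpha|)}$.

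Taking $\pi=\sigma$ gives
\begin{equation}\label{eq:trace}
\|D^\alpha f_l\|_{L^2(\sigma)}\le C\,2^{l(|\alpha|-\beta)}a_l .
\end{equation}
For $|\alpha|\le J$, the series $\sum_lD^\alpha f_l$ therefore converges in $L^2(\sigma)$. Its sum is the usual trace of $D^\alpha f$, which agrees $\sigma$-a.e.\ with the quasicontinuous representative. The partial sums define compact operators by the Arzel\`a--Ascoli theorem, and they converge in operator norm. So the trace is a compact operator from $\cH$ to $L^2(\sigma)$.

By separation and Ahlfors regularity, a ball of radius $r\ge h$ contains at most $CNr^m$ nominal sites. Let $\ell\ge h$ and fix a constant $C_1$. Apply \eqref{eq:PP} to the empirical measure of arbitrary points $y_i$ with $|y_i-t_i|\le C_1\ell$. This gives
\begin{equation}\label{eq:discrete}
\Big[\sup_{|y-t_i|\le C_1\ell}|D^\alpha f_l(y)|\Big]\le C\max(2^{-l},\ell)^{m/2}\,2^{l(|\alpha|-\nu)}a_l .
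\end{equation}

\subsection{Lemma \ref{lem:upper}}\label{app:upper}

\begin{proof}
\emph{The case $j=J$.} We use the following result of Hinz, Chandler-Wilde and Hewett \cite[Corollary 2.6]{HCH}. If $a>(d-m)/2$, then a function in $H^a$ that vanishes $\sigma$-a.e.\ also vanishes $C_a$-q.e.\ on $T_0$.

Let $f\in\cH_J$, and note that $s-\beta=(d-m)/2$. The result just quoted applies to $D^\alpha f$ when $|\alpha|\le J$. When $J<|\alpha|<s$, we have $d-2(s-|\alpha|)\ge m$, so $C_{s-|\alpha|}(T_0)=0$ by (P2). By (P1), $f$ is a limit of functions in $C_c^\infty(\R^d\setminus T_0)$. Each of these vanishes at all sites for large $N$. Hence $\cE_N(f)\to0$.

\emph{The case $j<J$.} Put $n=j+1<\beta$, $\eps=\eps_N$ and $\ell=\max(h,\eps)$. We claim that, for $f\in\cH_j$,
\begin{equation}\label{eq:claim}
[f(x_i)]=O(\eps^n)+o(h^\beta).
\end{equation}
Choose an index $i$ uniformly at random, and then a point $t$ from the normalized restriction of $\sigma$ to $B(t_i,\eps)$. Write $\|\cdot\|_*$ for the $L^2$ norm with respect to the pair $(i,t)$. A point lies in at most $CN\ell^m$ of these balls, so the law of $t$ is at most $C(\ell/\eps)^m\sigma$. Define
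\[
r_l(i,t)=f_l(x_i)-\sum_{|\alpha|\le j}D^\alpha f_l(t)\frac{(x_i-t)^\alpha}{\alpha!}.
\]
The traces of $f$ vanish up to order $j$, so $\sum_lr_l=f(x_i)$ in the norm $\|\cdot\|_*$.

If $2^l\eps\le1$, Taylor's theorem and \eqref{eq:discrete} give
\[
\|r_l\|_*\le\begin{cases}C\eps^n2^{l(n-\beta)}a_l,&2^l\ell\le1,\\ C\ell^{m/2}2^{-l\nu}a_l,&2^l\ell>1.\end{cases}
\]
If $2^l\eps>1$, we bound the terms of $r_l$ separately by \eqref{eq:discrete} and \eqref{eq:trace}, and get
\[
\|r_l\|_*\le C\ell^{m/2}2^{-l\nu}a_l+C(\ell/\eps)^{m/2}\eps^j2^{l(j-\beta)}a_l .
\]
Summing the geometric series,
\[
[f(x_i)]\le C\eps^n\|f\|+C\big(\ell^\beta+\ell^{m/2}\eps^\nu\big)\sup_{2^l\ell>1}a_l=O(\eps^n)+o(\ell^\beta).
\]
Since $\ell^\beta\le h^\beta+\eps^n$ for large $N$, this proves \eqref{eq:claim}. By hypothesis, it follows that $[f(x_i)]=o(\omega_N)$.

Next we show that, for large $N$,
\begin{equation}\label{eq:eig}
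k(\bx,\bx)+\delta_NI\ge cN\omega_N^2\,I .
\end{equation}
Suppose that $\eps\le c_0h/4$, so that the sites are $c_0h/2$-separated. Take $\psi\in C_c^\infty(B(0,c_0/4))$ with $\psi(0)=1$, and for $z\in\R^N$ put $u=\sum_iz_i\psi((\cdot-x_i)/h)$. The supports are disjoint, so $\|u\|_{H^r}\le Ch^{d/2-r}|z|$ for integers $r\ge0$, and by interpolation for $r=s$. Hence $|z|^2=\langle u,\Phi z\rangle\le Ch^{-\nu}|z|\|\Phi z\|$. This gives $k(\bx,\bx)\ge ch^{2\nu}I=cNh^{2\beta}I$, and \eqref{eq:eig} follows.

Suppose instead that $\eps>c_0h/4$. Then $h^\beta\le C\eps^n=o(\omega_N)$. So $\delta_N\ge N\omega_N^2/4$ for large $N$, and \eqref{eq:eig} holds again.

Finally, \eqref{eq:energy} and \eqref{eq:eig} give $\cE_N(f)\le C[f(x_i)]^2/\omega_N^2\to0$.
\end{proof}

\subsection{Lemma \ref{lem:lower}}\label{app:lower}

The functions $f_N$ may depend on the random sites, so we need an estimate that is uniform over a class of functions. We obtain it for piecewise polynomials by a version of Mendelson's small-ball method \cite{Mendelson}. The standard empirical process inequalities used below can be found in \cite{BLM}.

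\begin{proof}
Put $n=J+2>\beta$ and $\eps=\eps_N$. Fix $\alpha$ with $|\alpha|\le J$ and a rational $\eta\in(0,1)$.

\emph{Step 1: the event.} There is $c_\eta>0$ such that every polynomial $p$ of degree less than $n$ satisfies
\begin{equation}\label{eq:smallball}
\mathbb P\big(|p(x_i)|<c_\eta\eps^{|\alpha|}|D^\alpha p(t_i)|\big)\le\eta .
\end{equation}
Indeed, $q(z)=p(t_i+\eps z)$ has $D^\alpha q(0)=\eps^{|\alpha|}D^\alpha p(t_i)$. For any norm on the polynomials of degree less than $n$, the volume of $\{|z|\le1:|q(z)|<c\|q\|\}$ tends to zero as $c\to0$. The convergence is uniform in $q$, by compactness of the unit sphere. The bound on the densities now gives \eqref{eq:smallball}.

Let $\ell=M\max(h,\eps)$, where $M=M(\eta)\ge1$ is chosen below, and tile $\R^d$ by cubes of side $\ell$. For large $N$, at most $C\ell^{-m}\le CNM^{-m}$ cubes meet $T_0$. Consider families $\mathbf p$ that assign a polynomial of degree less than $n$ to each of these cubes. They form a vector space of dimension at most $n_0=\lceil CNM^{-m}\rceil$. Write $p_i$ for the polynomial of the cube containing $t_i$, and put
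\[
S(\mathbf p)=\big\{i:|p_i(x_i)|<c_\eta\eps^{|\alpha|}|D^\alpha p_i(t_i)|\big\},\qquad Y=\sup_{\mathbf p}\#S(\mathbf p).
\]
The inequalities are strict, so the supremum may be taken over rational coefficients, and $Y$ is measurable.

For fixed sites, $S(\mathbf p)$ is determined by the signs of the $2N$ linear forms $p_i(x_i)\pm c_\eta\eps^{|\alpha|}D^\alpha p_i(t_i)$. Apply Sauer's lemma to the set of positive forms and to the set of negative forms. It shows that $S(\mathbf p)$ takes at most $L=(2eN/n_0)^{2n_0}$ values. Choose $M$ so large that $n_0\le N$ and $\log L\le\eta^2N/8$ for large $N$. By \eqref{eq:smallball}, symmetrization, and the maximal inequality for $L$ Rademacher sums,
\[
\E Y\le\eta N+2\sqrt{2N\log L}\le2\eta N .
\]
Changing one site changes $Y$ by at most $1$. The bounded differences inequality gives $\mathbb P(Y>3\eta N)\le e^{-2\eta^2N}$. By the Borel--Cantelli lemma, almost surely $Y\le3\eta N$ for all large $N$. The event in the lemma is the intersection of these events over all $\alpha$ and $\eta$.

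\emph{Step 2: polynomial approximation.} Let $j$ and $f_N$ be as in the lemma, and let $|\alpha|\le j$. Put
\[
u=\sum_{2^l\ell\le1}(f_N)_l,\qquad b_N=\sum_l\min\big\{(2^l\ell)^{n-\beta},(2^l\ell)^{-\nu}\big\}\,a_l(f_N).
\]
The sequence $b_N$ is bounded. In case (ii) it tends to zero, because $a_l(f_N)\le a_l(f)+C\|f_N-f\|$, $a_l(f)\to0$ as $l\to\infty$, and $\ell\to0$. Since $\ell^\beta\le M^\beta(h^\beta+\eps^\beta)$ and $j<\beta$, in both cases
\[
\ell^\beta b_N=o(\eps^j).
\]
Assign to each cube the Taylor polynomial of $u$ of degree $n-1$ at its center, and call the resulting family $\mathbf p$. By \eqref{eq:discrete}, with $C_1=\sqrt d+1$,
\[
[(f_N-u)(x_i)]\le C\ell^\beta b_N,\qquad\Big[\sup_{|y-t_i|\le C_1\ell}|\nabla^nu(y)|\Big]\le C\ell^{\beta-n}b_N .
\]
Taylor's theorem then gives
\[
[(f_N-p_i)(x_i)]\le C\ell^\beta b_N,\qquad[D^\alpha(u-p_i)(t_i)]\le C\ell^{\beta-|\alpha|}b_N\to0 .
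\]
Hence $[p_i(x_i)]=o(\eps^j)$. By the definition of $S=S(\mathbf p)$, and since $|\alpha|\le j$,
\begin{equation}\label{eq:good}
\big[\mathbf 1_{i\notin S}\,D^\alpha u(t_i)\big]\to0 .
\end{equation}

\emph{Step 3: passing to the trace.} Partition $T_0$ into the Voronoi cells of the nominal sites. The cell of $t_i$ lies within distance $C_0h$ of $t_i$, so its $\sigma$-measure is at most $C/N$. Let $F_N$ be the union of the cells with $i\notin S$. By Step 1, $\sigma(T_0\setminus F_N)\le C\eta$ for large $N$, with $C$ independent of $\eta$.

By \eqref{eq:discrete} and $|\alpha|<\beta$,
\[
\Big[\sup_{|y-t_i|\le C_0h}|D^\alpha u(y)-D^\alpha u(t_i)|\Big]\le C\sum_{2^l\ell\le1}(2^l\ell)\,2^{l(|\alpha|-\beta)}\to0 .
\]
Together with \eqref{eq:good}, this gives $\int_{F_N}|D^\alpha u|^2d\sigma\to0$. By \eqref{eq:trace}, $D^\alpha(f_N-u)\to0$ in $L^2(\sigma)$. By compactness of the trace, $D^\alpha f_N\to D^\alpha f$ in $L^2(\sigma)$. Therefore $\int_{F_N}|D^\alpha f|^2d\sigma\to0$, and so $\sigma(|D^\alpha f|>z)\le C\eta$ for every $z>0$. As $\eta$ is arbitrary, $D^\alpha f=0$ holds $\sigma$-a.e. This is true for all $|\alpha|\le j$, so $f\in\cH_j$.
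\end{proof}

\end{document}
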